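# Multiple Freezing Transitions in Anisotropic Decaying Burgers Turbulence

Claude

*Autonomous unpublished manuscript*

PACS 05.40.-a, 47.27.eb

**Abstract.** We study decaying Burgers turbulence in dimension $d$ for homogeneous Gaussian gradient initial velocities whose correlations are scale-free of degree $-2$, smoothed at short distances, with arbitrary anisotropy. In the sense of logarithmic time averages, the mean square velocity decays as $e(T)/t$, and we find $e(T)$ exactly at every viscosity $\nu=T/2\ge0$. There are at most $d$ critical viscosities, and any $d$ values can be realized. More than one occurs only if the spectrum puts weight on proper subspaces. At fixed total amplitude, the one-dimensional law of Fyodorov, Le Doussal and Rosso is the sharp lower bound for $e(T)$, and the isotropic law is the sharp upper bound. For an explicit smoothing we also obtain the direction-dependent replica overlap at $\nu>0$, and the exact threshold for the associated Gaussian multiplicative chaos. The proofs rest on the convexity of the entropy of the chaos as a function of its covariance.

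---

Solutions of the unforced Burgers equation $\partial_t v+(v\cdot\nabla)v=\nu\nabla^2v$ with random initial data serve as a model for turbulence, for growing interfaces and for a particle in a quenched random potential; see [1] for a review. For Gaussian data with energy spectrum $k^n$ at small $k$, the decay is dictated by the initial large scales if $n<1$ and follows Kida's law if $n>1$ [2].

Fyodorov, Le Doussal and Rosso [3] studied the marginal case $n=1$, in which the initial potential is logarithmically correlated. For $d=1$ they predicted a freezing transition at $T\equiv2\nu=1$, with mean square velocity $1/(Tt)$ above it and $(2-T)/t$ below it. They noted that the transition extends to $n=1$ in any dimension, and expected the velocity to behave much as for $d=1$. For isotropic potentials the underlying transition [4] is now understood rigorously [5–7].

Scale invariance does not imply isotropy, however. This Letter determines how far the one-dimensional picture extends over the whole Gaussian class $n=1$. The main finding is that the averaged energy can have as many as $d$ transitions, and never more. The critical viscosities are fixed by how much spectral weight can be found in a subspace of each dimension.

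Successive freezing transitions are familiar from the generalized random energy model [8] and from landscapes whose strength varies with the scale [9]. Our potentials are scale-free and need not have any built-in hierarchy. The closest earlier work is that of Bolthausen and Kistler [10] on finite sums of independent random energy models, each depending on a subset of the coordinates. They showed by a second moment argument that the free energy is that of a hierarchical model, selected by a greedy chain of subsets. The flag of subspaces used below is the linear analogue of their chain.

The difficulty here is that there may be a continuum of directions, each carrying correlations on all scales, and that the covariance may diverge along whole subspaces. We overcome it by writing the spectrum as an average over bases. Each basis gives a product of one-dimensional problems, and a convexity inequality transfers their estimates to the average.

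We take $v(x,0)=\nabla V(x)$, where $V$ is a continuous centred Gaussian field on $\mathbb R^d$ with stationary increments and $V(0)=0$. Its structure function is $D(x)=\mathbb E(V(y+x)-V(y))^2$. Invariance of the velocity under $v(x)\to\lambda v(\lambda x)$ means that the spectral measure of $V$ is dilation invariant. It is then proportional to $\sigma(d\omega)\,dk/k$, for a finite measure $\sigma$ on the unit sphere $S$. We assume that the total mass $|\sigma|$ is positive. Smoothing at unit distance gives

$$
D_\sigma(x)=4\int\sigma(d\omega)\int_0^\infty(1-\cos k\,\omega\cdot x)\,e^{-k}\frac{dk}{k}=2\int\ln\big(1+(\omega\cdot x)^2\big)\,\sigma(d\omega). \tag{1}
$$

The model of [3] corresponds to $d=1$, $|\sigma|=1$. An atom of $\sigma$ is a layered component of the flow.

Put $\beta=1/T$. The Cole–Hopf solution is

$$
v=-T\nabla\ln Z,\qquad Z(x,t)=\int e^{-\beta V(y)}g(y-x)\,dy,
$$

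where $g$ is the centred Gaussian density with covariance $R^2I$ and $R^2=Tt$. We write $\langle\cdot\rangle$ for the average over two independent points $y,z$ drawn from the Gibbs measure $e^{-\beta V(y)}g(y)\,dy/Z(0,t)$. At $T=0$ one has $v(0,t)=-y_*/t$, where $y_*$ minimizes $V(y)+|y|^2/2t$.

For a linear subspace $L$ write $\sigma(L)=\sigma(L\cap S)$. Starting from $L_0=\{0\}$, define

$$
T_j^2=\max_{L\supsetneq L_{j-1}}\frac{\sigma(L)-\sigma(L_{j-1})}{\dim L-\dim L_{j-1}}, \tag{2}
$$

and let $L_j$ be a maximizer of largest dimension. The maximum exists because $\sigma(L)$ is upper semicontinuous on each Grassmannian. The construction, of Harder–Narasimhan type [11], stops at $L_q=\mathbb R^d$. Maximality of the dimension gives $T_1>\dots>T_q\ge0$.

Let $\sigma_j$ be the restriction of $\sigma$ to $L_j\setminus L_{j-1}$, and for $T>0$ set

$$
d_j=\dim L_j-\dim L_{j-1},\qquad m_j=\min(1,T/T_j),
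$$

with $m_j=1$ if $T_j=0$. Thus $|\sigma_j|=d_jT_j^2$. Applying (2) to $(L\cap L_j)+L_{j-1}$ gives, for every subspace $L$,

$$
\sigma_j(L)\le T_j^2\big[\dim(L\cap L_j)-\dim(L\cap L_{j-1})\big]. \tag{3}
$$

The brackets lie between $0$ and $d_j$ and sum to $\dim L$. Hence the $T_j^2$ are the slopes of the least concave majorant of the points $(\dim L,\sigma(L))$. Finally, let

$$
\varphi(T,\theta)=\theta^2/T\quad(T>\theta),\qquad \varphi(T,\theta)=2\theta-T\quad(T\le\theta).
$$

The prediction of [3] is $t\,\mathbb Ev^2=\varphi(T,1)$.

**Theorem 1.** *Suppose that $D(x)=D_\sigma(x)+o(\ln|x|)$ as $|x|\to\infty$. Then for every $T\ge0$,*

$$
\lim_{t\to\infty}\frac1{\ln t}\int_0^t\mathbb E|v(0,s)|^2\,ds=e(T):=\sum_{j=1}^q d_j\,\varphi(T,T_j). \tag{4}
$$

On $T>0$ the function $e$ is analytic except at the positive $T_j$, where $e''$ jumps by $2d_j/T_j$. So there are at most $d$ transitions.

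Every list $\theta_1>\dots>\theta_d>0$ of critical temperatures occurs. Take $\sigma=\sum_j\theta_j^2\lambda_j$, where $\lambda_j$ is the uniform probability on the unit sphere of $\mathbb R^j\times\{0\}$. Then $\sigma(L)\le\sum_{j\le\dim L}\theta_j^2$, with equality on the coordinate flag, so $T_j=\theta_j$. For $d=3$ this is a superposition of a layered, a columnar and an isotropic flow.

The function $u\mapsto\varphi(T,\sqrt u)$ is concave and vanishes at $0$, and $\sum_j d_jT_j^2=|\sigma|$. Therefore

$$
\varphi\big(T,\sqrt{|\sigma|}\big)\le e(T)\le d\,\varphi\big(T,\sqrt{|\sigma|/d}\big). \tag{5}
$$

The lower bound is the law of [3], and a point mass attains it in every dimension. The upper bound is the isotropic law. It is attained at all $T$ exactly when $q=1$, that is, when

$$
\sigma(L)\le|\sigma|\dim L/d\quad\text{for all }L. \tag{6}
$$

The transitions are also visible without time averaging.

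**Theorem 2.** *Let $D=D_\sigma$, $T>0$ and $0<a<1/2$. For each $j$, as $t\to\infty$,*

$$
\int\Big|\,\mathbb E\big\langle\mathbf 1\{|\omega\cdot(y-z)|>t^a\}\big\rangle-m_j\Big|\,\sigma_j(d\omega)\to0. \tag{7}
$$

*Moreover $\liminf t\,\mathbb E|v|^2\ge e(T)/2$. If $T\ge T_1$, then $t\,\mathbb E|v|^2\to|\sigma|/T$.*

Thus along a direction of the $j$-th layer, two replicas are at distance either $t^{1/2+o(1)}$ or at most $t^{o(1)}$, with probabilities $m_j$ and $1-m_j$. This is the overlap law of one-step replica symmetry breaking, with a Parisi parameter that depends on the direction.

The third result extends Kahane's threshold [5]. Let $\rho$ be a finite measure on $S$. For $0<\epsilon\le1$ let $X_\epsilon$ be centred Gaussian fields, with independent increments as $\epsilon$ decreases, and with covariance

$$
\int\ln\frac{1+(\omega\cdot x)^2}{\epsilon^2+(\omega\cdot x)^2}\,\rho(d\omega). \tag{8}
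$$

**Theorem 3.** *Let $Q$ be a cube and $M_\epsilon=\int_Q e^{X_\epsilon-\frac12\mathbb EX_\epsilon^2}dx$. If $\rho(L)<\dim L$ for every subspace $L\neq\{0\}$, then $M_\epsilon$ converges almost surely and in $L^1$ as $\epsilon\to0$. Otherwise $M_\epsilon\to0$ almost surely.*

For $\rho=\beta^2\sigma$ the condition reads $T>T_1$.

Besides standard Gaussian tools, the proofs use two results of Kahane [5].

* **(K1)** For the covariance $a^2\ln\frac{1+|x|^2}{\epsilon^2+|x|^2}$ on $\mathbb R^k$, the mass $M_\epsilon$ of a cube is bounded in $L^p$ if $1<p<k/a^2$. It tends to zero if $a^2\ge k$. This kernel equals $a^2\int_0^\infty(e^{-\epsilon^2s}-e^{-s})e^{-s|x|^2}ds/s$, so it has the positivity that his theory requires.
* **(K2)** If a continuous covariance is increased pointwise, the expectation of a bounded concave function of the mass does not increase.

We first reduce the energy to a free energy. For a centred Gaussian field $U$ put

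$$
\Phi(U)=\mathbb E\ln\int e^{U(y)}g(y)\,dy,\qquad N=\ln R,
$$

and use $\langle\cdot\rangle$ for the corresponding Gibbs average. At fixed $R$, all our fields have variance $O(\ln(2+|y|))$. The partition functions therefore have all positive and negative moments, which justifies the differentiations and Gaussian integrations by parts below.

If $U$ has stationary increments, then $\mathbb E\ln\int e^{U(y)}g(y-x)\,dy$ does not depend on $x$. Taking the Laplacian at $x=0$ gives

$$
\mathbb E\langle|y-z|^2\rangle=2dR^2. \tag{9}
$$

The function $h=-T\ln Z$ solves $\partial_th+\frac12|v|^2=\nu\nabla^2h$, and $\mathbb E\nabla^2h=0$ for the same reason. Since $-V$ has the law of $V$,

$$
\int_0^t\mathbb E|v|^2\,ds=2T\,\Phi(\beta V). \tag{10}
$$

Let $U_0,U_1$ be independent, with $D_i(y,z)=\mathbb E(U_i(y)-U_i(z))^2$. Gaussian integration by parts along $\sqrt u\,U_1+\sqrt{1-u}\,U_0$ yields

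$$
\Phi(U_1)-\Phi(U_0)=\frac14\int_0^1\mathbb E\langle D_1(y,z)-D_0(y,z)\rangle_u\,du. \tag{11}
$$

So a bounded change of the structure function changes $\Phi$ by $O(1)$. For fields with stationary increments, (9) shows that a change of order $|y-z|^2/R^2$ also costs $O(1)$. By (9) and Jensen's inequality, a change $o(\ln|y-z|)$ costs $o(N)$. For $T>0$ we may therefore assume $D=D_\sigma$.

For $R\ge1$ let $X^\rho$ be the stationary field with covariance

$$
C^\rho(x)=\int c(\omega\cdot x)\,\rho(d\omega),\qquad c(r)=\ln\frac{R^2+r^2}{1+r^2}=2\int_0^\infty\cos(kr)\,(e^{-k}-e^{-Rk})\frac{dk}k .
$$

Its variance is $2|\rho|N$, and $|c'|\le1$. Up to an additive random constant, $V$ has the law of $X^\sigma+V'(\cdot/R)$, with $V'$ an independent copy of $V$. Removing $V'$ costs $O(1)$. As $N\sim\frac12\ln t$, Theorem 1 for $T>0$ is equivalent to $\Phi(\beta X^\sigma)=Nf+o(N)$, where

$$
f=\frac{e(T)}T=\sum_jd_j\Big(\frac1{m_j}-1+m_j\beta^2T_j^2\Big)=\sum_jd_j\beta^2T_j^2(2m_j-m_j^2). \tag{12}
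$$

The upper bound follows from the fractional moment method usual for hierarchical models.

**Lemma 1.** *Let $U_1,\dots,U_q$ be independent stationary centred Gaussian fields, with variances $s_j^2$ and $\Lambda$-Lipschitz covariances. Suppose that $U_j(y)$ depends only on the orthogonal projection of $y$ on $L_j$. Then for $R\ge1$,*

$$
\Phi\Big(\sum_jU_j\Big)\le\sum_j\Big[d_j\Big(\frac1{m_j}-1\Big)N+\frac{m_js_j^2}2\Big]+O(1),
$$

*where the constant depends only on $d$, $\Lambda$ and the $m_j$.*

*Proof.* Use orthonormal coordinates adapted to the flag. Replace the argument of each $U_j$ by its integer part $(n_1,\dots,n_q)$, where $n_j\in\mathbb Z^{d_j}$. By (11) this costs $O(1)$. The $g$-mass of a unit cell factorizes as $\prod_j\pi_j(n_j)$, and

$$
\sum_n\pi_j(n)^{m_j}\le KR^{d_j(1-m_j)}.
$$

Put $Z_{q+1}=1$ and $Z_j=\sum_{n_j}\pi_j(n_j)e^{U_j}Z_{j+1}$. Then $Z_j$ depends on $n_1,\dots,n_{j-1}$, and $Z_1$ is the partition function. Let $K_j$ be the supremum of $(\mathbb EZ_j^{m_j})^{1/m_j}$ over these indices, with $K_{q+1}=1$.

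The function $x^{m_j}$ is subadditive, $U_j$ is independent of $Z_{j+1}$, and the $m_j$ are nondecreasing. Hence

$$
K_j^{m_j}\le KR^{d_j(1-m_j)}\,e^{m_j^2s_j^2/2}\,K_{j+1}^{m_j}.
$$

Iterate, and use $\mathbb E\ln Z_1\le\ln K_1$. ∎

Taking $U_j=\beta X^{\sigma_j}$ gives $\Phi(\beta X^\sigma)\le Nf+O(1)$.

The main task is the matching lower bound. For a field $X$ with bounded continuous covariance $C$, define

$$
W=\int e^{X(y)-C(y,y)/2}g(y)\,dy,\qquad H(C)=\mathbb E\,W\ln W .
$$

The next lemma expresses the convexity of $H$. In information theory it corresponds to the concavity of the mutual information of a Gaussian channel in the signal-to-noise matrix [12]. We give a direct proof.

**Lemma 2.** *For bounded continuous covariances $C$ and $C'$,*

$$
H(C')\ge H(C)+\tfrac12\,\mathbb E\big[W\langle(C'-C)(y,z)\rangle\big], \tag{13}
$$

*where $W$ and $\langle\cdot\rangle$ refer to $C$.*

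*Proof.* First replace $g\,dy$ by a finitely supported probability $(\pi_i)$. Let $A=C'-C$, let $X$ have covariance $C+uA$ with $0\le u\le1$, and set

$$
w_i=\pi_ie^{X_i-\mathbb EX_i^2/2},\qquad W=\sum_iw_i,\qquad\mu_i=w_i/W .
$$

Gaussian integration by parts gives

$$
\frac d{du}\mathbb EF(w)=\frac12\sum_{i,j}A_{ij}\,\mathbb E[w_iw_j\,\partial_i\partial_jF].
$$

For $F=W\ln W$ we get $dH/du=\frac12\mathbb EG$, where $G=\sum A_{ij}w_iw_j/W$. Next, $\partial_i\partial_jG=2\bar A_{ij}/W$, with

$$
\bar A_{ij}=A_{ij}-(A\mu)_i-(A\mu)_j+\mu\cdot A\mu .
$$

Since $\bar A$ is symmetric and $\bar A\mu=0$,

$$
\frac{d^2H}{du^2}=\frac12\mathbb E\Big[W\sum_{i,j}\mu_i\mu_jA_{ij}\bar A_{ij}\Big]=\frac12\mathbb E\Big[W\sum_{i,j}\mu_i\mu_j\bar A_{ij}^2\Big]\ge0 .
$$

This proves (13) in the finite case.

Now apply it to the empirical measure of $n$ independent samples from $g$, average over the samples, and let $n\to\infty$. Both $W$ and $G$ converge almost surely by the law of large numbers. They are bounded in every $L^p$, because $|G|\le\|A\|_\infty W$. So (13) passes to the limit. ∎

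To exploit convexity we decompose the spectrum into bases. The change of coordinates in the next proof is the known radial isotropic position [13,14].

**Lemma 3.** *Let $\tau$ be a measure on $S$ with $|\tau|=d$ and $\tau(L)<\dim L$ for all $\{0\}\ne L\ne\mathbb R^d$. There is a random basis $B=(\omega_1,\dots,\omega_d)$ of unit vectors such that*

$$
\mathbb E_B\sum_i\delta_{\omega_i}=\tau,\qquad\mathbb E_B\ln\frac1{|\det B|}<\infty .
$$

*Proof.* We show that $J(A)=\int\ln|A\omega|\,\tau(d\omega)$ attains its minimum on $SL_d(\mathbb R)$. Suppose that $\ell_n=\ln\|A_n\|\to\infty$. Pass to a subsequence along which the logarithms of the singular values, divided by $\ell_n$, tend to $s_1\le\dots\le s_d=1$, and the right singular vectors tend to $e_1,\dots,e_d$. Then $\sum_i s_i=0$.

Let $E_i=\mathrm{span}(e_1,\dots,e_i)$. For $\omega\in E_i\setminus E_{i-1}$ we have $\liminf\ell_n^{-1}\ln|A_n\omega|\ge s_i$. Also $\ell_n^{-1}\ln|A_n\omega|\ge-d$ on $S$. By Fatou's lemma and summation by parts,

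$$
\liminf\frac{J(A_n)}{\ell_n}\ge\sum_is_i\big(\tau(E_i)-\tau(E_{i-1})\big)=\sum_{i<d}(s_{i+1}-s_i)\big(i-\tau(E_i)\big)>0 .
$$

So $J$ is coercive and has a minimizer $A$.

Put $u(\omega)=A\omega/|A\omega|$. Varying $A$ to $e^{sM}A$, with $M$ symmetric and traceless, gives $\int u\otimes u\,d\tau=I$. Give $B$ the law

$$
\frac1{d!}\det\big(u(\omega_1),\dots,u(\omega_d)\big)^2\prod_i\tau(d\omega_i).
$$

Expanding the squared determinant and integrating over $\omega_2,\dots,\omega_d$ gives $(d-1)!\,|u(\omega_1)|^2=(d-1)!$. Hence this is a probability measure with all marginals equal to $\tau/d$. Its density is at most a constant times $(\det B)^2$, and $x^2\ln(1/x)$ is bounded on $(0,1]$. ∎

**Lemma 4.** *If $\rho(L)\le b^2\dim L$ for all $L$, with $0<b<1$, then $\sup_{R\ge1}H(C^\rho)<\infty$. Moreover $\Phi(X^\rho)=|\rho|N+O(\sqrt N)$ as $R\to\infty$.*

*Proof.* Choose $b<a<1$. Add a multiple of the uniform measure to $\rho$ to obtain $\rho'$ of mass $a^2d$. By conditional Jensen, $H(C^\rho)\le H(C^{\rho'})$.

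Lemma 3 applies to $\tau=\rho'/a^2$ and gives

$$
C^{\rho'}=\mathbb E_BC_B,\qquad C_B(x)=a^2\sum_{i=1}^dc(\omega_i\cdot x).
$$

Use (13) with $C=C^{\rho'}$ and $C'=C_B$, and average over $B$. The linear term vanishes, so

$$
H(C^{\rho'})\le\mathbb E_BH(C_B). \tag{14}
$$

In the coordinates $x_i=\omega_i\cdot y$, the field with covariance $C_B$ is a sum of $d$ independent one-dimensional fields. Since $\sum_i x_i^2\le d|y|^2$, its mass satisfies

$$
W_B\le\frac{d^{d/2}}{|\det B|}\prod_{i=1}^dW_i .
$$

Here the $W_i$ are independent one-dimensional masses, for the covariance $a^2c$ and a Gaussian weight of variance $dR^2$.

Fix $1<p<1/a^2$ and rescale lengths by $R$. Then (K1), with Minkowski's inequality over unit intervals, bounds $\mathbb EW_i^p$ uniformly in $R$. Jensen's inequality for the probability $W_B\,d\mathbb P$ now gives

$$
H(C_B)\le\frac{\ln\mathbb EW_B^p}{p-1}\le K\Big(1+\ln\frac1{|\det B|}\Big).
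$$

With (14) and Lemma 3, this proves the first assertion.

The masses $W$ of $X^\rho$ are therefore uniformly integrable. As they have mean one, $\mathbb P(W\ge\frac12)$ is bounded below uniformly in $R$. The Gaussian Poincaré inequality gives $\mathrm{Var}\ln W\le2|\rho|N$. Chebyshev's inequality then forces $\mathbb E\ln W\ge-\ln2-K\sqrt N$. Finally $\mathbb E\ln W\le0$, and $\Phi(X^\rho)=|\rho|N+\mathbb E\ln W$. ∎

*Proof of Theorem 1.* Let $T>0$. For $\mathbf b\in\mathbb R^q$ and independent fields $X^{\sigma_j}$, put

$$
F(\mathbf b)=\Phi\Big(\sum_jb_jX^{\sigma_j}\Big),\qquad P(\mathbf b)=\sum_jd_jT_j^2b_j^2 .
$$

The function $F$ is convex, and $F\le NP$ by Jensen's inequality.

Take $b_j^*=(1-\eta)\beta m_j$ with $0<\eta<1$, so that $b_j^*T_j\le1-\eta$. By (3), the measure $\sum_j(b_j^*)^2\sigma_j$ satisfies the hypothesis of Lemma 4. Hence $F(\mathbf b^*)=NP(\mathbf b^*)+o(N)$.

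With $\boldsymbol\beta=(\beta,\dots,\beta)$ and $\delta>0$, convexity gives

$$
\delta F(\boldsymbol\beta)\ge(1+\delta)F(\mathbf b^*)-NP\big(\mathbf b^*-\delta(\boldsymbol\beta-\mathbf b^*)\big).
$$

Divide by $\delta N$, let $N\to\infty$, and then let $\delta\to0$. This yields

$$
\liminf\frac{F(\boldsymbol\beta)}N\ge\sum_jd_jT_j^2\big(2\beta b_j^*-(b_j^*)^2\big).
$$

As $\eta\to0$ the right side tends to $f$, by (12). Together with Lemma 1, this proves (4) for $T>0$.

For $T=0$ let $\Psi(t)=\max_y(-V(y)-|y|^2/2t)$. This function is locally Lipschitz on $t>0$ and tends to $0$ as $t\to0$. Its derivative is $|v(0,t)|^2/2$ almost everywhere, so $\int_0^t\mathbb E|v|^2ds=2\mathbb E\Psi(t)$.

Compare with $Z$ at an auxiliary temperature $T>0$. Splitting the Gaussian weight into two equal factors gives

$$
T\ln Z(0,t)\le\Psi(2t)+\tfrac{Td}2\ln2 .
$$

Conversely, let $O_n$ be the oscillation of $V$ on $n+[0,1]^d$, for $n\in\mathbb Z^d$. For $y,y'$ in this cube, $|y'|^2+|n|^2\le4|y|^2+4d$. Take $y=y_*$ and integrate over $y'$ to get

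$$
\Psi(t)\le T\ln\big[(8\pi Tt)^{d/2}Z(0,4t)\big]+T\ln\sum_ne^{\beta O_n-\beta|n|^2/8t}+\frac d{2t}.
$$

The $O_n$ are identically distributed, and have exponential moments by Fernique's theorem. Jensen's inequality gives

$$
\mathbb E\Psi(t)\le T\,\mathbb E\ln Z(0,4t)+Td\ln t+O(1).
$$

Thus all limit points of $2\mathbb E\Psi(t)/\ln t$ lie in $[e(T),e(T)+2Td]$. Let $T\to0$. ∎

The overlap is obtained by perturbing a range of scales, as in [15,6]. Here we also localize the perturbation in direction.

*Proof of Theorem 2.* Fix $j$, a number $\alpha\in[0,1]$ and a Borel set $A\subset S\cap(L_j\setminus L_{j-1})$. Put

$$
c_\alpha(r)=\ln\frac{R^2+r^2}{R^{2\alpha}+r^2}.
$$

Both $c_\alpha$ and $c-c_\alpha$ are $1$-Lipschitz covariances. So the component $X^{\sigma_j}$ of $V$ contains an independent summand $Y$ with covariance $\int_Ac_\alpha(\omega\cdot x)\,\sigma(d\omega)$. Its variance is $2(1-\alpha)\sigma(A)N$.

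The function $F(\delta)=\Phi(\beta V+\delta\beta Y)$ is convex, and $F(0)=Nf+o(N)$. Removing $V'$ and applying Lemma 1 gives, uniformly in $A$ and $|\delta|\le1$,

$$
F(\delta)\le Nf+m_j\beta^2(2\delta+\delta^2)(1-\alpha)\sigma(A)N+O(1).
$$

Difference quotients on both sides of $0$ show that, uniformly in $A$,

$$
F'(0)=2m_j\beta^2(1-\alpha)\sigma(A)N+o(N).
$$

Write $r=\omega\cdot(y-z)$ and $\xi=N^{-1}\ln|r|$. Integration by parts gives

$$
F'(0)=\beta^2\int_A\mathbb E\langle c_\alpha(0)-c_\alpha(r)\rangle\,\sigma(d\omega).
$$

Here $c_\alpha(0)-c_\alpha(r)=2N(\xi-\alpha)_++O(1+r^2/R^2)$, and (9) controls the error. Uniformity in $A$ therefore implies

$$
G_\omega(\alpha):=\mathbb E\langle(\xi-\alpha)_+\rangle\to m_j(1-\alpha)\quad\text{in }L^1(\sigma_j).
$$

For $0<\alpha<1$,

$$
\frac{G_\omega(\alpha)-G_\omega(1)}{1-\alpha}\le\mathbb E\langle\mathbf 1\{\xi>\alpha\}\rangle\le\frac{G_\omega(0)-G_\omega(\alpha)}\alpha ,
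$$

and both bounds tend to $m_j$ in $L^1(\sigma_j)$. For large $t$, the number $t^a$ lies between two powers of $R$ with exponents in $(0,1)$. This proves (7).

Finally, rescale $y$ by $\sqrt t$ in (10), differentiate in $t$ and integrate by parts. This gives the exact identity

$$
t\,\mathbb E|v|^2=\beta\int\mathbb E\Big\langle\frac{r^2}{1+r^2}\Big\rangle\,\sigma(d\omega).
$$

The right side is at most $\beta|\sigma|$. By (7), its lower limit is at least $\beta\sum_jm_jd_jT_j^2$. This sum is at least $e(T)/2$, and equals $\beta|\sigma|$ if $T\ge T_1$. ∎

*Proof of Theorem 3.* The positive martingale $M_\epsilon$ converges almost surely. With $R=1/\epsilon$, the field $X_\epsilon(x)$ has the law of $X^\rho(Rx)$. In this representation $M_\epsilon\le KW$, where $K$ depends only on $Q$.

The maximum of $\rho(L)/\dim L$ is attained. If it is below $1$, Lemma 4 gives uniform integrability, and hence convergence in $L^1$.

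Otherwise $\rho(L)\ge k=\dim L\ge1$ for some $L$. Let $\Pi$ be the orthogonal projection on $L$. The integrand in (8) is nonnegative and decreasing in $|\omega\cdot x|$, and $|\omega\cdot x|\le|\Pi x|$ for $\omega\in L$. So (8) is at least

$$
k\ln\frac{1+|\Pi x|^2}{\epsilon^2+|\Pi x|^2}.
$$

By (K1) on $L$, the mass of $Q$ for this smaller covariance tends to zero. By (K2), $\mathbb E(1-e^{-M_\epsilon})\to0$. ∎

It is useful to compare these results with the isotropic theory. If $\sigma$ has a bounded density, the covariance differs from the isotropic one by a bounded function, and the single transition follows from known results by comparison. It lies at $T_c=\sqrt{|\sigma|/d}$. In the normalization $|\sigma|=1$, the value $\sqrt d$ printed in [3] is thus that of $1/T_c$. The other elementary case is a measure carried by an orthogonal basis, where the variables separate. The new content lies between these two cases.

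The simplest such example consists of three layered flows in distinct directions of the plane, with weights $w_1\ge w_2\ge w_3>0$. If $w_1\le w_2+w_3$, then (6) holds and $e(T)$ is exactly the isotropic law, although only three directions are present. If $w_1>w_2+w_3$, the transition splits in two, at $T^2=w_1$ and $T^2=w_2+w_3$. Similarly, let $d\ge2$ and $|\sigma|=1$, and move a fraction $s<1$ of an isotropic spectrum into one layered component. The function $e(T)$ is unchanged up to $s=1/d$. Beyond that value there are transitions at $T^2=s$ and $T^2=(1-s)/(d-1)$.

For finitely many directions, Theorem 3 concerns the product of independent one-dimensional chaos measures along linear forms $\omega_i\cdot x$, with covariances asymptotic to $\gamma_i^2\ln(1/|r|)$. The product is nontrivial exactly when $\sum_{\omega_i\in L}\gamma_i^2<2\dim L$ for all $L\ne\{0\}$. These are strict forms of the subspace inequalities that govern the Brascamp–Lieb inequality [13]. Related products of random measures along linear forms were studied for fractal percolation in [16].

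Two questions remain open. Below $T_1$ we have identified $e(T)$ as a logarithmic time average, and have not shown that $t\,\mathbb E|v|^2$ itself converges. We have also not determined the velocity distribution in the partially frozen phases $T_q<T<T_1$.

**References**

[1] J. Bec and K. Khanin, *Phys. Rep.* **447** (2007) 1.

[2] S. Kida, *J. Fluid Mech.* **93** (1979) 337; S. N. Gurbatov, S. I. Simdyankin, E. Aurell, U. Frisch and G. Tóth, *J. Fluid Mech.* **344** (1997) 339.

[3] Y. V. Fyodorov, P. Le Doussal and A. Rosso, *EPL* **90** (2010) 60004.

[4] B. Derrida and H. Spohn, *J. Stat. Phys.* **51** (1988) 817; D. Carpentier and P. Le Doussal, *Phys. Rev. E* **63** (2001) 026110.

[5] J.-P. Kahane, *Ann. Sci. Math. Québec* **9** (1985) 105; reviewed in R. Rhodes and V. Vargas, *Probab. Surveys* **11** (2014) 315, Sec. 2.

[6] L.-P. Arguin and O. Zindy, *Ann. Appl. Probab.* **24** (2014) 1446.

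[7] T. Madaule, R. Rhodes and V. Vargas, *Ann. Appl. Probab.* **26** (2016) 643.

[8] B. Derrida, *J. Physique Lett.* **46** (1985) L401.

[9] Y. V. Fyodorov and J.-P. Bouchaud, *J. Phys. A* **41** (2008) 324009.

[10] E. Bolthausen and N. Kistler, *Ann. Appl. Probab.* **16** (2006) 1.

[11] G. Harder and M. S. Narasimhan, *Math. Ann.* **212** (1975) 215.

[12] M. Payaró and D. P. Palomar, *IEEE Trans. Inf. Theory* **55** (2009) 3613.

[13] F. Barthe, *Invent. Math.* **134** (1998) 335; J. Bennett, A. Carbery, M. Christ and T. Tao, *Geom. Funct. Anal.* **17** (2008) 1343.

[14] J. T. Kent and D. E. Tyler, *J. Appl. Stat.* **15** (1988) 247; J. Forster, *J. Comput. Syst. Sci.* **65** (2002) 612; K. J. Böröczky, E. Lutwak, D. Yang and G. Zhang, *J. Differential Geom.* **99** (2015) 407.

[15] A. Bovier and I. Kurkova, *Ann. Inst. H. Poincaré Probab. Statist.* **40** (2004) 481.

[16] P. Shmerkin and V. Suomala, *Patterns in random fractals*, arXiv:1703.09553.
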